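\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\myo}{\mathcal{O}}
\DeclareMathOperator{\ai}{Ai}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[Characteristic Polynomials: A Tauberian Proof]
{Characteristic Polynomials \\[+5pt] of Sample Covariance Matrices: \\[+5pt] A Tauberian Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ be an $n \times m$ matrix of i.i.d.\ standardized entries with finite
fourth moment, either real or complex with i.i.d.\ real and imaginary parts,
where $m \leq n$ and $m/n \to \gamma \in (0,1]$.
K\"osters found the local limits of the second-order correlation function
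of the characteristic polynomial of $X^*X$ in the bulk and,
for $m = \gamma n + o(n^{1/3})$, at the soft edges.
We give a short proof of these results.
An orthogonal expansion turns the correlation function into a weighted sum
of products of Laguerre functions. By positivity, it then suffices to evaluate
the Hille--Hardy formula at real points.
A single computation yields the sine kernel, the Airy kernel
and their two counterparts for real matrices.
\end{abstract}

\maketitle

\section{Introduction}

Averages of products of characteristic polynomials display the same kernels
as the local eigenvalue statistics of random matrices \cite{BH},
and they can often be analyzed under weak assumptions on the entries
\cite{GK,Ko1,Ko2,Sh}. The subject of this note is the average
\begin{align}
\label{cf-def}
f(n,m;x,y) := \ee \big( \det(X^*X-x) \det(X^*X-y) \big) \,,
\end{align}
where $X$ is an $n \times m$ matrix, $n \geq m$, with i.i.d.\ entries
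of one of two types.

\medskip

\textbf{The Complex Case.}
The real and imaginary parts of an entry are i.i.d.\ with mean $0$,
variance $1/2$ and fourth moment $b < \infty$. We put $b^* := 2(b-\tfrac34)$.

\medskip

\textbf{The Real Case.}
The entries are real with mean $0$, variance $1$ and fourth moment $b < \infty$.
We put $b^* := b-3$.

\medskip

\textsc{K\"osters} determined the local limits of $f$,
for fixed $n-m$ in \cite{Ko1} and for $n-m \to \infty$ in \cite{Ko2}.
His argument starts from a generating function, obtained in \cite{Ko1}
from a system of coupled recursions. In \cite{Ko2} the coefficients are extracted
along a contour made of five pieces. This calls for bounds on Bessel functions
of large order on and near the imaginary axis, which are deduced
from uniform turning-point expansions \cite{Ol}.
Another proof for complex entries with a symmetric distribution is due to
\textsc{Shcherbina} \cite{Sh}. It uses Grassmann integration,
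the Harish-Chandra/Itzykson--Zuber formula and steepest descent,
and it also covers correlation functions of higher order, which we do not treat.
For complex Gaussian entries, $f$ is essentially the Laguerre kernel.
\textsc{Bornemann} \cite{Bo} gave a short derivation of the limits of this kernel
in the strong operator topology, but this does not give the pointwise
convergence needed here (see Remark~1.2 in \cite{Bo}).

Our aim is to prove all four theorems of \cite{Ko2} by simpler means.
To state them, let $n = N$ and $1 \leq m = m_N \leq N$,
assume that $m/N \to \gamma \in (0,1]$, and write $\alpha := n-m$.
The Mar\v{c}enko--Pastur density with parameter $\gamma$ is
\begin{align}
\label{mp}
g(\xi) := \frac{\sqrt{(\xi^*-\xi)(\xi-\xi_*)}}{2\pi\gamma\xi} \,,
\qquad \xi_* := (1-\sqrt{\gamma})^2 < \xi < \xi^* := (1+\sqrt{\gamma})^2 \,.
\end{align}
For $x,y > 0$, we normalize $f$ by setting
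$$
F_N(x,y) := (xy)^{\alpha/2} \, e^{-(x+y)/2} \, \frac{f(n,m;x,y)}{n! \, m!} \,.
$$
The factor in front of the fraction is the one called $Z_N$ in \cite{Ko2}.
In the following statements, $\mu,\nu \in \mathbb{R}$ are arbitrary,
and the kernels are extended to $\mu = \nu$ by continuity.

\begin{theorem}
\label{bulk-1}
Let $m = \gamma N + o(N)$, $\xi \in (\xi_*,\xi^*)$ and $\ell := 1/(\gamma g(\xi))$.
In the complex case,
$$
\lim_{N \to \infty} \ell \, F_N(N\xi+\ell\mu,N\xi+\ell\nu) = e^{b^*} \, \mathbb{S}(\mu,\nu) \,,
\qquad
\mathbb{S}(\mu,\nu) := \frac{\sin \pi(\mu-\nu)}{\pi(\mu-\nu)} \,.
$$
\end{theorem}

\begin{theorem}
\label{bulk-2}
Let $m$, $\xi$ and $\ell$ be as in Theorem \ref{bulk-1}. In the real case,
$$
\lim_{N \to \infty} \frac{\ell^3}{N\xi} \, F_N(N\xi+\ell\mu,N\xi+\ell\nu)
= e^{b^*} \, \widetilde{\mathbb{S}}(\mu,\nu) \,,
$$
where
$$
\widetilde{\mathbb{S}}(\mu,\nu) :=
\frac{2\sin \pi(\mu-\nu)}{\pi(\mu-\nu)^3} - \frac{2\cos \pi(\mu-\nu)}{(\mu-\nu)^2} \,.
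$$
\end{theorem}

\begin{theorem}
\label{edge-1}
Let $m = \gamma N + o(N^{1/3})$. Take either $\xi = \xi^*$ and the upper signs
or, provided that $\gamma < 1$, $\xi = \xi_*$ and the lower signs.
Let $\ell := \xi^{2/3} \gamma^{-1/6} N^{1/3}$. In the complex case,
$$
\lim_{N \to \infty} \ell \, F_N(N\xi\pm\ell\mu,N\xi\pm\ell\nu) = e^{b^*} \, \mathbb{A}(\mu,\nu) \,,
$$
where
$$
\mathbb{A}(\mu,\nu) := \frac{\ai(\mu)\ai'(\nu) - \ai'(\mu)\ai(\nu)}{\mu-\nu} \,.
$$
\end{theorem}

\begin{theorem}
\label{edge-2}
Let $m$, $\xi$, $\ell$ and the signs be as in Theorem \ref{edge-1}. In the real case,
$$
\lim_{N \to \infty} \xi\gamma^{-1/2} \, F_N(N\xi\pm\ell\mu,N\xi\pm\ell\nu)
= e^{b^*} \, \widetilde{\mathbb{A}}(\mu,\nu) \,,
$$
where
$$
\widetilde{\mathbb{A}}(\mu,\nu) :=
\frac{2\mathbb{A}(\mu,\nu) + (\mu+\nu)\ai(\mu)\ai(\nu) - 2\ai'(\mu)\ai'(\nu)}{(\mu-\nu)^2} \,.
$$
\end{theorem}

We do not assume that $\alpha \to \infty$, so the bulk and soft edge limits
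of \cite{Ko1} are included.

The proof has two steps. First, we expand the characteristic polynomial
into orthogonal random variables, so that $f$ can be read off without any recursion.
This is the bipartite counterpart of an expansion which \textsc{Koehler} and
\textsc{Leung} \cite[Section~6]{KL} use to study Wigner matrices away from the spectrum.
Its constant term is the expected characteristic polynomial, whose description
by matchings goes back to \textsc{Godsil} and \textsc{Gutman} \cite{GG} and,
in our setting, to \textsc{Forrester} and \textsc{Gamburd} \cite{FG}.
See also \textsc{Beck}, \textsc{Lv} and \textsc{Potechin} \cite{BLP}
for related counting arguments.

Second, we observe that after polarization the resulting sum involves only
\emph{squares} of Laguerre functions. Hence a Tauberian argument applies,
and the generating function is needed only on the real interval $(0,1)$.
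The contour, the error estimates along it and the turning points all disappear.
The principle is that of \textsc{Karamata}'s theorem, in the form given by
\textsc{Feller} \cite[Section~XIII.5]{Fe}, and it is familiar from heat kernel proofs
of Weyl's law. In the physics literature, \textsc{Dean}, \textsc{Le~Doussal},
\textsc{Majumdar} and \textsc{Schehr} \cite{DLMS} obtained the sine and Airy kernels
from short-time expansions of heat kernels by Laplace inversion.

Apart from standard tools, we quote only the Hille--Hardy identity \eqref{HH}
and the continuity theorem for moment generating functions.
No asymptotic result on Laguerre polynomials, Bessel functions or Gaussian matrices
is assumed. The four theorems are proved together in Section~2,
with the help of three elementary lemmas which are proved in Section~3.

\section{The Proof of Theorems \ref{bulk-1} -- \ref{edge-2}}

Let $p := 0$ in the complex case and $p := 1$ in the real case.
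For $j \geq 0$ and $x > 0$, the Laguerre polynomials and functions are
$$
L_j^{(\alpha)}(x) := \sum_{i=0}^{j} \binom{j+\alpha}{j-i} \frac{(-x)^i}{i!} \,,
\qquad
\varphi_j(x) := \sqrt{\frac{j!}{(j+\alpha)!}} \; x^{\alpha/2} e^{-x/2} L_j^{(\alpha)}(x) \,.
$$
We begin with an exact formula.

\begin{proposition}
\label{exact}
Define $c_0,c_1,\hdots$ by $\sum_{k \geq 0} c_k z^k = e^{b^*z} (1-z)^{-1-p}$.
Then, for $x,y > 0$,
\begin{align}
\label{exactF}
F_N(x,y) = \sum_{k=0}^{m} c_k \, \varphi_{m-k}(x) \, \varphi_{m-k}(y) \,.
\end{align}
\end{proposition}

\begin{proof}
Expand
$$
\det(x-X^*X) = \det \begin{pmatrix} \mathrm{Id}_n & X \\ X^* & x \, \mathrm{Id}_m \end{pmatrix}
$$
over the permutations of the vertices of the complete bipartite graph $K_{n,m}$,
whose edges $e$ index the entries of $X$.
A fixed point contributes the factor $1$ or $x$, according to its side.
A transposition along $e$ contributes $-|X_e|^2 = W_e - 1$, where $W_e := 1-|X_e|^2$.
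The two orientations of a cycle $C$ of $K_{n,m}$ together contribute
$W_C := -(X_C + \overline{X_C})$, where $X_C$ is the product of the entries along $C$,
every second one being conjugated.

Multiply out the factors $W_e - 1$. The edges which receive $W_e$ and the cycles
form a subgraph $H$ whose components are single edges and cycles.
Let $k(H)$ be its number of vertices on either side, and let $W_H$ be the product
of the weights $W_e$, $W_C$ of its components, with $W_\emptyset := 1$.
The edges which receive $-1$ form an arbitrary matching of the remaining vertices.
Therefore
\begin{align}
\label{expansion}
\det(x-X^*X) = \sum_H W_H \, P_{m-k(H)}(x) \,,
\end{align}
where, counting the matchings of $K_{j+\alpha,j}$ with $i$ edges,
$$
P_j(x) = \sum_{i=0}^{j} (-1)^i \, i! \binom{j+\alpha}{i} \binom{j}{i} x^{j-i}
= (-1)^j j! \, L_j^{(\alpha)}(x) \,.
$$

The $W_H$ are real, square integrable and pairwise orthogonal.
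Indeed, if $e$ belongs to $H$ but not to $H'$, then $W_{H'}$ does not depend on $X_e$,
while the average of $W_H$ over $X_e$ vanishes.
Moreover, $\ee W_H^2$ factors over the components of $H$.
Since $\ee |X_e|^2 = 1$, $\ee X_e^2 = p$ and $\ee |X_e|^4 = b^*+2+p$, the factors are
$$
\ee W_e^2 = b^*+1+p \,, \qquad \ee W_C^2 = 2(1+p) \,.
$$
Let $S_k$ be the sum of $\ee W_H^2$ over all $H$ with a prescribed set of $k+k$ vertices.
For $k \geq 2$, exactly $k! \, (k-1)!/2$ of these graphs are connected.
The vertices can be distributed among an ordered list of $q$ components
of sizes $k_1,\hdots,k_q$ in $(k!/(k_1! \cdots k_q!))^2$ ways,
and forgetting the order divides by $q!$. This gives the exponential formula
$$
\sum_{k \geq 0} \frac{S_k}{k!^2} \, z^k
= \exp \bigg( (b^*+1+p) z + (1+p) \sum_{k \geq 2} \frac{z^k}{k} \bigg)
= \frac{e^{b^*z}}{(1-z)^{1+p}} \,.
$$
Thus $S_k = k!^2 c_k$, and \eqref{expansion} yields
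$$
f(n,m;x,y) = \sum_{k=0}^{m} \binom{n}{k} \binom{m}{k} k!^2 c_k \, P_{m-k}(x) P_{m-k}(y) \,,
$$
which is \eqref{exactF}.
\end{proof}

For $p = 0$, the $c_k$ are the partial sums of the series for $e^{b^*}$.
For $p = 1$, the $c_k/(k+1)$ are the Ces\`aro means of these partial sums.
In both cases,
\begin{align}
\label{ck}
c_k / (k+1)^p \to e^{b^*} \qquad (k \to \infty) \,.
\end{align}
Nothing else about the distribution of the entries will be used.

From now on, let $\xi$, $\ell$ and the signs be as in the theorem under consideration,
with the upper signs in the bulk. Let $N$ be large, and put
$$
x := N\xi \pm \ell\mu \,, \qquad y := N\xi \pm \ell\nu \,, \qquad M := N\xi/\ell^2 \,.
$$
Then $M$ is of order $N$ in the bulk, and $M = (\gamma N/\xi)^{1/3}$ at the edge.
In all four theorems, the expression whose limit we seek is
$$
G_N(\mu,\nu) := \ell M^{-p} F_N(x,y) \,.
$$
The idea is to place the mass $\ell \varphi_{m-k}(x) \varphi_{m-k}(y)$
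at the point $k/M$, for every integer $k \leq m$,
and to identify the limit of this distribution from its Laplace transform.

\begin{proposition}
\label{laplace}
With this notation, for every real $t > 0$,
\begin{align}
\label{laplaceF}
\lim_{N \to \infty} \ell \sum_{k=-\infty}^{m} \varphi_{m-k}(x) \, \varphi_{m-k}(y) \, e^{tk/M}
= \Lambda_{\mu\nu}(t) \,,
\end{align}
where
\begin{align}
\label{Lambda}
\Lambda_{\mu\nu}(t) := \frac{e^{-(\mu-\nu)^2/(4t)}}{\sqrt{4\pi t}} \cdot
\begin{cases}
e^{\pi^2 t} & \text{in the bulk,} \\
e^{t^3/12 - t(\mu+\nu)/2} & \text{at the edge.}
\end{cases}
\end{align}
\end{proposition}

Let us first see how this implies the theorems.

\begin{proof}[Proof of Theorems \ref{bulk-1} -- \ref{edge-2}]
By Lemma \ref{kernels}, $\Lambda_{\mu\nu}(t) = \int_{\mathbb{R}} e^{tu} \rho_{\mu\nu}(u) \, du$ with
\begin{align}
\label{rho}
\rho_{\mu\nu}(u) :=
\begin{cases}
\dfrac{\cos \big( (\mu-\nu)\sqrt{\pi^2-u} \, \big)}{2\pi\sqrt{\pi^2-u}} \, \mathbf{1}_{\{u < \pi^2\}}
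& \text{in the bulk,} \\[+10pt]
\ai(\mu+u) \ai(\nu+u) & \text{at the edge.}
\end{cases}
\end{align}
Set
$$
a_{N,k} := \ell \big( \varphi_{m-k}(x) + \varphi_{m-k}(y) \big)^2 \,,
\qquad
\rho := \rho_{\mu\mu} + 2\rho_{\mu\nu} + \rho_{\nu\nu} \,,
$$
with $a_{N,k} := 0$ for $k > m$. Then $a_{N,k} \geq 0$. Also $\rho \geq 0$,
because $1 + \cos \geq 0$ in the bulk and because $\rho$ is a square at the edge.
Proposition \ref{laplace}, applied to the pairs $(\mu,\mu)$, $(\mu,\nu)$ and $(\nu,\nu)$, gives
$$
\sum_k a_{N,k} \, e^{tk/M} \to \int_{\mathbb{R}} e^{tu} \rho(u) \, du \in (0,\infty)
\qquad (t > 0) \,.
$$
Hence, by \eqref{exactF}, \eqref{ck} and the Tauberian Lemma \ref{tauber},
$$
G_N(\mu,\mu) + 2G_N(\mu,\nu) + G_N(\nu,\nu)
= M^{-p} \sum_{k \geq 0} c_k a_{N,k}
\to e^{b^*} \int_0^\infty u^p \rho(u) \, du \,.
$$
The special case $\mu = \nu$ gives the limits of the two diagonal terms.
Subtracting them, we obtain
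$$
G_N(\mu,\nu) \to e^{b^*} \int_0^\infty u^p \rho_{\mu\nu}(u) \, du \,.
$$
By Lemma \ref{kernels}, this is the asserted limit in each of the four cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{laplace}]
The Hille--Hardy identity (Theorem 5.1 in \textsc{Szeg\H{o}} \cite{Sz})
states that for $\alpha \geq 0$, $x,y > 0$ and $0 < z < 1$,
\begin{align}
\label{HH}
\sum_{j=0}^{\infty} \varphi_j(x) \varphi_j(y) z^j
= \frac{z^{-\alpha/2}}{1-z} \exp \left( - \frac{x+y}{2} \cdot \frac{1+z}{1-z} \right)
I_\alpha \left( \frac{2\sqrt{xyz}}{1-z} \right) ,
\end{align}
where the series converges absolutely and $I_\alpha$ is the modified Bessel function.
Put
$$
s := t/(2M) \,, \qquad z := e^{-2s} \,, \qquad r := \sqrt{xy} \sim N\xi \,, \qquad w := r/\sinh s \,.
$$
By \eqref{HH}, the expression under the limit in \eqref{laplaceF} equals
$$
\frac{\ell \, e^{(n+m+1)s}}{2\sinh s} \, \exp \big( -\tfrac12 (x+y) \coth s \big) \, I_\alpha(w) \,.
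$$
Since $s = \myo(N^{-1/3})$ and $\alpha \leq N$, we have $w \to \infty$ and
$\alpha^6/w^5 = \myo(Ns^5) \to 0$. So Lemma \ref{bessel} applies to $I_\alpha(w)$.
Using $x+y = 2r + (\sqrt{x}-\sqrt{y})^2$ and $\coth s - 1/\sinh s = \tanh(s/2)$,
we can rewrite the last display as
\begin{align}
\label{three}
\frac{\ell}{\sqrt{8\pi r \sinh s}}
\cdot \exp \big( -\tfrac12 (\sqrt{x}-\sqrt{y})^2 \coth s \big)
\cdot e^{T + o(1)} \,,
\end{align}
where
$$
T := (n+m)s - r\tanh\frac{s}{2} - \frac{\alpha^2 \sinh s}{2r} + \frac{\alpha^4 \sinh^3 s}{24r^3} \,.
$$
The first factor in \eqref{three} tends to $1/\sqrt{4\pi t}$, since $rs \sim \ell^2 t/2$.
The second tends to $e^{-(\mu-\nu)^2/(4t)}$, since
$$
(\sqrt{x}-\sqrt{y})^2 = \frac{\ell^2(\mu-\nu)^2}{(\sqrt{x}+\sqrt{y})^2}
= \frac{(\mu-\nu)^2}{4M} \, (1+o(1)) \,.
$$
It remains to find the limit of $T$. The numbers $\lambda^* := (\sqrt{n}+\sqrt{m})^2$
and $\lambda_* := (\sqrt{n}-\sqrt{m})^2$ have sum $2(n+m)$ and product $\alpha^2$.
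Taylor expansion in $s$ therefore gives
\begin{align}
T &= s \left( n+m - \frac{r}{2} - \frac{\alpha^2}{2r} \right)
+ s^3 \left( \frac{r}{24} - \frac{\alpha^2}{12r} + \frac{\alpha^4}{24r^3} \right) + \myo(Ns^5) \notag \\
&= \frac{s}{2r} \, (\lambda^*-r)(r-\lambda_*) + \frac{s^3 (r^2-\alpha^2)^2}{24r^3} + o(1) \,.
\label{T}
\end{align}
Note that $s/(2r) \sim t\ell^2/(2N\xi)^2$.

\medskip

\emph{In the bulk}, $(\lambda^*-r)(r-\lambda_*) \sim (2\pi N\xi/\ell)^2$ by \eqref{mp},
so the first term in \eqref{T} tends to $\pi^2 t$. The second term is $\myo(Ns^3) = \myo(N^{-2})$.

\medskip

\emph{At the edge}, the assumption $m = \gamma N + o(N^{1/3})$ gives
$\lambda^* = N\xi^* + o(\ell)$ and $\lambda_* = N\xi_* + o(\ell)$,
while $r = N\xi \pm \tfrac12\ell(\mu+\nu) + o(\ell)$.
As $\xi^* - \xi_* = 4\sqrt{\gamma}$, it follows for either edge that
$$
(\lambda^*-r)(r-\lambda_*) = -4\sqrt{\gamma} \, N\ell \, \big( \tfrac12(\mu+\nu) + o(1) \big) \,.
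$$
Since $\ell^3 = N\xi^2/\sqrt{\gamma}$, the first term in \eqref{T} tends to $-t(\mu+\nu)/2$.
Finally,
$$
r^2 - \alpha^2 \sim N^2(\xi^2 - \xi_*\xi^*) = \pm 4\sqrt{\gamma} \, \xi N^2
\qquad \text{and} \qquad
s^3 = \frac{t^3\xi}{8\gamma N} \,,
$$
so the second term tends to $t^3/12$.
\end{proof}

\section{Some Auxiliary Results}

The three lemmas of this section are classical in substance.
The first is a variant of Karamata's theorem.

\begin{lemma}
\label{tauber}
Let $M = M_N \to \infty$, let $a_{N,k} \geq 0$ for $k \in \mathbb{Z}$,
and let $\rho \geq 0$ be measurable. Assume that for every $t > 0$
the following sums are finite and satisfy
$$
\lim_{N \to \infty} \sum_{k \in \mathbb{Z}} a_{N,k} \, e^{tk/M}
= \int_{\mathbb{R}} e^{tu} \rho(u) \, du \in (0,\infty) \,.
$$
If $p \geq 0$ and $c_k/(k+1)^p \to c \in \mathbb{R}$ as $k \to \infty$, then
$$
\lim_{N \to \infty} M^{-p} \sum_{k \geq 0} c_k a_{N,k} = c \int_0^\infty u^p \rho(u) \, du \,.
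$$
\end{lemma}

\begin{proof}
Let $U_N$ take the value $k/M$ with probability $a_{N,k} e^{k/M}/A_N$,
and let $U$ have the density $e^u \rho(u)/A$, where $A_N$ and $A$ are the normalizing constants.
By assumption, $A_N \to A$ and $\ee e^{tU_N} \to \ee e^{tU} < \infty$ for $|t| < 1$.
Convergence of moment generating functions in a neighborhood of zero
implies convergence in distribution (\textsc{Curtiss} \cite{Cu}).
By Skorokhod's representation we may thus assume that $U_N \to U$ almost surely.
Put $c_k := 0$ for $k < 0$. As $U \ne 0$ almost surely,
$$
M^{-p} \, c_{MU_N} \, e^{-U_N} \to c \, U^p e^{-U} \, \mathbf{1}_{\{U > 0\}}
\qquad \text{almost surely.}
$$
For $M \geq 1$, the left-hand side is bounded by a constant times
$\sup_{u \geq 0} (1+u)^p e^{-u}$. Take expectations and multiply by $A_N$.
\end{proof}

Next comes the only fact about the size of $I_\alpha$ that we need.
It concerns positive arguments.

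\begin{lemma}
\label{bessel}
If $w \to +\infty$ and the integer $\alpha \geq 0$ varies so that $\alpha^6/w^5 \to 0$, then
$$
I_\alpha(w) \sim \frac{1}{\sqrt{2\pi w}}
\exp \left( w - \frac{\alpha^2}{2w} + \frac{\alpha^4}{24w^3} \right) .
$$
\end{lemma}

\begin{proof}
Let $q := \alpha/w$, $\tau := \arsinh q$ and $R := w\cosh\tau = \sqrt{w^2+\alpha^2}$.
By definition, $I_\alpha(w)$ is the coefficient of $\zeta^\alpha$ in
$\exp(\tfrac12 w(\zeta+\zeta^{-1}))$. Taking $\zeta = e^{\tau+i\theta}$, we get
$$
I_\alpha(w) = \frac{e^{R-\alpha\tau}}{2\pi} \int_{-\pi}^{\pi}
\exp \big( -R(1-\cos\theta) + i\alpha(\sin\theta-\theta) \big) \, d\theta \,.
$$
Substitute $\theta = v/\sqrt{R}$. The integrand is bounded in modulus by $e^{-2v^2/\pi^2}$,
and it tends to $e^{-v^2/2}$ because $\alpha \leq R \to \infty$.
Hence $I_\alpha(w) \sim e^{R-\alpha\tau}/\sqrt{2\pi R}$.
Since $wq^6 \to 0$, we have $q \to 0$, $R \sim w$ and
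\[
R - \alpha\tau = w \big( \sqrt{1+q^2} - q\arsinh q \big)
= w \big( 1 - \tfrac12 q^2 + \tfrac1{24} q^4 \big) + o(1) \,. \qedhere
\]
\end{proof}

The last lemma identifies the limits. The Laplace transform
of the product of two Airy functions can be found in \textsc{Okounkov} \cite{Ok}.

\begin{lemma}
\label{kernels}
The functions in \eqref{Lambda} and \eqref{rho} satisfy
$\int_{\mathbb{R}} e^{tu} \rho_{\mu\nu}(u) \, du = \Lambda_{\mu\nu}(t)$ for $t > 0$.
For $p = 0$ and $p = 1$, the integral $\int_0^\infty u^p \rho_{\mu\nu}(u) \, du$
equals, respectively, $\mathbb{S}(\mu,\nu)$ and $\widetilde{\mathbb{S}}(\mu,\nu)$ in the bulk,
and $\mathbb{A}(\mu,\nu)$ and $\widetilde{\mathbb{A}}(\mu,\nu)$ at the edge.
\end{lemma}

\begin{proof}
By continuity we may assume that $\delta := \mu-\nu \ne 0$. Recall that
\begin{align}
\label{gauss}
\frac{1}{2\pi} \int_{\mathbb{R}} e^{-t\theta^2 - i\delta\theta} \, d\theta
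= \frac{e^{-\delta^2/(4t)}}{\sqrt{4\pi t}} \,.
\end{align}
In the bulk, substitute $u = \pi^2-\theta^2$. The first claim becomes \eqref{gauss},
and the second becomes the elementary evaluation of
$\frac1\pi \int_0^\pi (\pi^2-\theta^2)^p \cos(\delta\theta) \, d\theta$.

At the edge, write $\zeta := t/2+i\theta$. Airy's integral reads
$$
e^{tu/2} \ai(\mu+u) = \frac{1}{2\pi} \int_{\mathbb{R}} e^{\zeta^3/3-\mu\zeta} \, e^{-i\theta u} \, d\theta \,.
$$
Since $(\zeta^3+\bar\zeta^3)/3 = t^3/12 - t\theta^2$, Plancherel's theorem gives
$$
\int_{\mathbb{R}} e^{tu} \rho_{\mu\nu}(u) \, du
= \frac{e^{t^3/12-t(\mu+\nu)/2}}{2\pi} \int_{\mathbb{R}} e^{-t\theta^2-i\delta\theta} \, d\theta \,,
$$
and the first claim again follows from \eqref{gauss}.
For the second, let $D := \partial_\mu + \partial_\nu$, so that $D\delta = 0$.
From $\ai''(u) = u\ai(u)$ we obtain
\begin{align*}
D\mathbb{A} &= -\ai(\mu)\ai(\nu) \,, \\
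D \big( (\mu+\nu)\ai(\mu)\ai(\nu) - 2\ai'(\mu)\ai'(\nu) \big) &= 2\ai(\mu)\ai(\nu) - \delta^2\mathbb{A} \,,
\end{align*}
and hence $D\widetilde{\mathbb{A}} = -\mathbb{A}$.
Both kernels decay rapidly along the ray $(\mu+u,\nu+u)$, $u \to +\infty$.
Integrating along this ray, once for $\mathbb{A}$ and twice for $\widetilde{\mathbb{A}}$,
proves the claim.
\end{proof}

\end{document}
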